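# Worst-Case Behavior of the Nonnegative Least Mean Fourth Algorithm for Quantized Inputs and Bounded Desired Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative least mean fourth (NNLMF) algorithm has no projection step. It relies on a small step-size to keep its weights positive. This paper studies how small the step-size must be if positivity is to hold at all times and for all signals. We consider $M$ taps, integer inputs of fixed range, an arbitrary desired signal bounded by one, and initial weights in $(0,1]$. For a tapped delay line, the critical step-size lies between $2^{-O(M\log M)}$ and $2^{-(3/2-o(1))M}$. If the input vectors may follow one another in any order, as in the model behind the independence assumption, it is $2^{-2^{\Theta(M)}}$. Ignoring the shift structure of the input therefore changes the worst-case answer by a full exponential.

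## I. Introduction

Adaptive filters are often used to identify systems whose coefficients cannot be negative. The nonnegative least-mean-square (NNLMS) algorithm [2], [3] handles this constraint by making the correction of each weight proportional to the weight itself. A weight then keeps its sign as long as its relative correction stays above $-1$.

The NNLMF algorithm combines this mechanism with the cubed error of the least mean fourth (LMF) algorithm [4]. Ni *et al.* [1] modeled its first and second moments for Gaussian inputs, using the independence assumption. They also showed by simulation that its stability depends on the step-size and on the initialization. For the LMF algorithm, this dependence was analyzed in [5], [6]. Moment models do not tell whether the weights remain nonnegative, because a single large error can change a sign. Bounding the signals does not settle the matter either, since the error involves the weights, and bounded noise can make weights drift [7].

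Worst-case results are available for additive updates. The perceptron cycling theorem [8] and its counterparts for projections [9], [10] show that finitely many input vectors, presented in any order, produce bounded iterates. Quantitative versions appear in [11]. The work closest to ours is that of Rupp [12]. He observed that a proportionate algorithm which is potentially unstable can become stable when restricted to a delay line with binary input. To our knowledge, it has not been asked what the delay line contributes to the nonnegativity of a multiplicative algorithm.

This paper answers that question for the NNLMF algorithm. Let the inputs be integers in a fixed range, let the desired signal be arbitrary in $[-1,1]$, and let the initial weights lie in $(0,1]$. Denote by $\mu_{\rm DL}$ the supremum of the step-sizes that always preserve positivity in a delay line with $M$ taps. Denote by $\mu_{\rm LC}$ the same quantity for a linear combiner, whose successive input vectors are unrelated. We prove that, as $M\to\infty$,

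$$\big(\tfrac32-o(1)\big)M\;\le\;\log_2(1/\mu_{\rm DL})\;\le\;O(M\log M),\tag{1}$$

$$cM\;\le\;\log_2\log_2(1/\mu_{\rm LC})\;\le\;M+O(\log M),\tag{2}$$

where $c>0$ is an absolute constant. In a combiner, the same few taps can be used again and again to amplify the desired signal. In a delay line, every switch between input patterns produces a large error, and this error removes more than the preceding pattern has accumulated.

Section II recalls the algorithm, and Section III states the assumptions. Sections IV and V treat the delay line and the combiner. Section VI compares the results, and Section VII concludes.

Vectors are boldface, $\boldsymbol 1$ is the all-one vector, and $\boldsymbol D_{\boldsymbol\alpha}$ is the diagonal matrix with diagonal $\boldsymbol\alpha$. The norms $\|\cdot\|_1$ and $\|\cdot\|$ are the $\ell_1$- and $\ell_2$-norms. Inequalities and logarithms of vectors are taken entrywise.

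## II. Nonnegative System Identification

In the model of [1], the desired signal is

$$d(n)=\boldsymbol w^{*\top}\boldsymbol u(n)+z(n),\tag{3}$$

where $\boldsymbol u(n)\in\mathbb R^M$ is the input vector and $z(n)$ is noise. With the error $e(n)=d(n)-\boldsymbol u^\top(n)\boldsymbol w(n)$, the NNLMF update is

$$\boldsymbol w(n+1)=\boldsymbol w(n)+\eta(n)\boldsymbol D_{\boldsymbol u(n)}\boldsymbol w(n),\qquad \eta(n)=\mu e^3(n).\tag{4}$$

We call $\eta(n)$ the *gain* of step $n$. For every $S>0$, the recursion is invariant under

$$(\boldsymbol w,\;d,\;\mu)\mapsto(\boldsymbol w/S,\;d/S,\;\mu S^3).\tag{5}$$

As is usual for multiplicative updates [13], we work with a relative entropy. For $\boldsymbol r\ge0$ and $\boldsymbol w>0$, let

$$h(\boldsymbol r,\boldsymbol w)=\sum_{i:\,r_i>0}r_i\Big(1+\log\frac{w_i}{r_i}\Big).$$

The inequality $\log x\le2(\sqrt x-1)$ gives

$$h(\boldsymbol r,\boldsymbol w)\le\|\boldsymbol w\|_1-\sum_i\big(\sqrt{r_i}-\sqrt{w_i}\big)^2.\tag{6}$$

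As long as the weights are positive, $\log(1+x)\le x$ gives

$$h(\boldsymbol r,\boldsymbol w(n+1))\le h(\boldsymbol r,\boldsymbol w(n))+\eta(n)\,\boldsymbol u^\top(n)\boldsymbol r.\tag{7}$$

## III. Signal Assumptions

The analysis is deterministic. All theorems are stated under the following assumptions.

A.1) The entries of $\boldsymbol u(n)$ are integers in $[-Q,Q]$, where $Q\ge1$.

A.2) The desired signal satisfies $|d(n)|\le1$ and is otherwise arbitrary.

A.3) The initial vector $\boldsymbol w(0)$ is positive.

Vectors allowed by A.1) are called *admissible*, and those with entries in $\{0,\pm1\}$ are called *ternary*. In a *delay line*, $\boldsymbol u(n)=[u(n),\dots,u(n-M+1)]^\top$ for a scalar sequence $u(n)$, $n>-M$. In a *linear combiner*, any sequence of admissible vectors may occur. Given $\boldsymbol w(0)$, a step-size is *safe* if $\boldsymbol w(n)>0$ for all $n$ and all allowed signals.

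Assumption A.1) describes the output of a uniform quantizer. By (5), a bound $|d(n)|\le B$ reduces to A.2) when $\mu$ is replaced by $\mu B^3$ and $\boldsymbol w(0)$ by $\boldsymbol w(0)/B$. For model (3) with $|z(n)|\le Z$, our sufficient conditions thus apply with $B=Z+Q\|\boldsymbol w^*\|_1$. Our counterexamples use ternary inputs, so they apply with $B=Z-\|\boldsymbol w^*\|_1$ when this number is positive.

Three consequences of the assumptions will be used repeatedly.

*One step.* Define $W$ by

$$\mu=1/(54\,Q^4W^3).\tag{8}$$

Suppose that $W\ge1$, $\boldsymbol w(n)>0$ and $\|\boldsymbol w(n)\|_1\le2W$. Then $|e(n)|\le3QW$ and $Q|\eta(n)|\le1/2$. Hence $\boldsymbol w(n+1)>0$ and $\|\boldsymbol w(n+1)\|_1\le3W$. Summing the entries of (4) and using $|e|^3\le(1+3e^4)/4$ yields

$$\|\boldsymbol w(n+1)\|_1-\|\boldsymbol w(n)\|_1=\mu\,[d(n)-e(n)]\,e^3(n)\le\tfrac\mu4\,[1-e^4(n)].\tag{9}$$

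*Rounding.* Let $\kappa=(MQ)^M$. Suppose that $\boldsymbol w>0$ and that $|\boldsymbol a^\top\boldsymbol w|\le\rho$ for all $\boldsymbol a$ in some set of admissible vectors. Appendix A shows that there is a vector $\boldsymbol r\ge0$, orthogonal to this set, with

$$h(\boldsymbol r,\boldsymbol w)\ge\|\boldsymbol w\|_1-\kappa\rho.\tag{10}$$

If the set spans $\mathbb R^M$, then $\boldsymbol r=0$, and so $\|\boldsymbol w\|_1\le\kappa\rho$.

*Steering.* In either structure, finitely many ternary inputs suffice to make a weight negative or to reach any prescribed vector in $(0,1)^M$. To see this, apply unit impulses $M$ samples apart, so that each step involves a single tap $i$.

- If $w_i\ge1$ and $\mu w_i^3\ge1$, then $d=-1$ makes $w_i$ negative.
- If $w_i\ge1$ and $\mu w_i^3<1$, repeated use of $d=0$ brings $w_i$ into $(0,1)$.
- If $w_i<1$ and its target is $t_i$, every error with $|e|\le1-\max(w_i,t_i)$ is available. The target is reached in finitely many steps and is then held with $e=0$.

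## IV. Tapped Delay Line Analysis

### A. Safe step-sizes

Assume that the number $W$ in (8) satisfies $W\ge\|\boldsymbol w(0)\|_1$ and

$$W\ge W_{\rm DL}:=2^{19}MQ^4\kappa^5.\tag{11}$$

We show that $\|\boldsymbol w(n)\|_1$ never exceeds $2W$. Suppose that it first does so at time $n_2$, and let $n_1<n_2$ be the last earlier time at which it is at most $W$. The weights are positive up to time $n_2$, and

$$W<\|\boldsymbol w(n)\|_1\le2W,\qquad n_1<n<n_2.\tag{12}$$

We now consider the steps in this range. Put $E=W/(4\kappa)$, so that $E\ge2M$. Call step $n$ *loud* if $|e(n)|>E$, and *quiet* otherwise.

*1) Quiet steps do not span the space.* Take at most $4M$ consecutive steps with $|e|\le\rho$, where $1\le\rho\le E$. Each of them moves the weights by at most $2\mu QW\rho^3$ in $\ell_1$-norm. Let $k$ be one of these steps, and let $n$ be any instant from their beginning to their end. Using (8) and $\rho\le W/(4\kappa)$, we obtain

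$$|\boldsymbol u^\top(k)\boldsymbol w(n)|\le1+\rho+8M\mu Q^2W\rho^3\le3\rho.\tag{13}$$

Since $3\kappa E<W$, it follows from (10) and (12) that the input vectors of at most $4M$ consecutive quiet steps cannot span $\mathbb R^M$.

*2) The span cannot change.* This is the only place where the shift structure is used. The argument is the classical one for Hankel matrices of deficient rank. Define

$$\mathcal L_n=\operatorname{span}\{\boldsymbol u(n),\dots,\boldsymbol u(n+M-1)\},$$

and suppose that steps $n-M,\dots,n+2M$ are quiet. By part 1), some $\boldsymbol g\ne0$ is orthogonal to all their input vectors. The $i$th entry of $\sum_jg_j\boldsymbol u(k-j)$ equals $\boldsymbol g^\top\boldsymbol u(k-i)$. Therefore

$$\sum_{j=0}^{M-1}g_j\,\boldsymbol u(k-j)=0,\qquad n\le k<n+2M.\tag{14}$$

Let $j_1$ and $j_2$ be the first and last indices with $g_j\ne0$. Taking $k=n+j_2$ and $k=n+M+j_1$ in (14) shows that both $\boldsymbol u(n)$ and $\boldsymbol u(n+M)$ lie in the span of $\boldsymbol u(n+1),\dots,\boldsymbol u(n+M-1)$. Hence $\mathcal L_n=\mathcal L_{n+1}$.

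*3) A quiet interval adds little.* Let steps $a,\dots,b$ be quiet. Starting at $n_0=a+M$, cut as many consecutive blocks of $M$ steps as fit in $[a+M,\,b-2M]$. At most $4M$ steps are left over, and by (9) they add at most $M\mu\le1$ to the norm. By part 2), the input vectors of every block span the same subspace $\mathcal L$.

By (9), a block containing a step with $|e|>M$ does not increase the norm. If there are other blocks, let $n'$ be the instant at which the last of them ends. Apply (13) to that block with $\rho=M$, and then apply (10). This gives $\boldsymbol r\ge0$, orthogonal to $\mathcal L$, such that

$$\|\boldsymbol w(n')\|_1-3M\kappa\le h(\boldsymbol r,\boldsymbol w(n'))\le h(\boldsymbol r,\boldsymbol w(n_0))\le\|\boldsymbol w(n_0)\|_1.$$

The last two inequalities come from (7) and (6). Thus a quiet interval of any length increases the norm by at most $4M\kappa$.

*4) A loud step removes at least as much.* By (8), (9) and (11), a loud step decreases the norm by at least

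$$\frac{\mu E^4}{8}=\frac{W}{110592\,Q^4\kappa^4}\ge4M\kappa.$$

Every maximal quiet interval, except possibly the last, is followed by a loud step. Consequently $\|\boldsymbol w(n_2)\|_1\le W+\mu/4+4M\kappa\le2W$, which is a contradiction. We have proved the following result.

**Theorem 1.** *In a delay line, every step-size with*

$$54\,Q^4\mu\,\max\{\|\boldsymbol w(0)\|_1,\,W_{\rm DL}\}^3\le1$$

*is safe, and the weights remain bounded.*

### B. Unsafe step-sizes

We next construct a periodic input that almost misses one frequency. The corresponding component of the weights can then grow very large while the filter output stays small.

Let $N\le M$ be an odd prime, and let $\omega=\exp(2\pi\mathrm i/N)$. At least $2^N/(N+1)$ subsets of $\{1,\omega,\dots,\omega^{N-1}\}$ have $(N-1)/2$ elements. Their sums lie in a disc of radius $N/2$. Comparing areas shows that two of these sums differ by at most $2N\sqrt{N+1}\,2^{-N/2}$. Subtracting the two indicator vectors gives a nonzero ternary $\boldsymbol a\in\mathbb R^N$ with

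$$\boldsymbol a^\top\boldsymbol 1=0,\qquad\varepsilon:=\Big|\sum_ka_k\omega^k\Big|\le3N^{3/2}2^{-N/2}.\tag{15}$$

The polynomial $\sum_ka_kz^k$ is not a multiple of the irreducible polynomial $1+z+\dots+z^{N-1}$. It therefore vanishes at no primitive $N$th root of unity. Hence $\varepsilon>0$, and the cyclic shifts $\boldsymbol a_1,\dots,\boldsymbol a_N$ of $\boldsymbol a$ span $\boldsymbol 1^\perp$.

Let $s_k=\cos(2\pi k/N)$ for $0\le k<N$, and let $T=1/(2\varepsilon)$. For $0\le t\le T$, define

$$\boldsymbol x(t)=t\,\boldsymbol s+\lambda(t)\boldsymbol 1,$$

where $\lambda(t)$ is the unique number for which $\boldsymbol x(t)>0$ and $\prod_kx_k(t)=(2M)^{-N}$. The function $\lambda$ is smooth by the implicit function theorem. It is positive because it is the mean of the entries of $\boldsymbol x(t)$. Thus

$$|\boldsymbol a_j^\top\boldsymbol x(t)|\le1/2,\qquad x_0(T)>T.\tag{16}$$

Since the product of the entries is constant, $\frac{\mathrm d}{\mathrm dt}\log\boldsymbol x(t)=\sum_jc_j(t)\boldsymbol a_j$ for some continuous functions $c_j$.

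Steer the first $N$ weights to $1/(2M)$ and the remaining weights to a small value $\tau\le1/(2M)$. Load the delay line with an $N$-periodic input whose first $N$ entries run through the vectors $\boldsymbol a_j$. During loading we keep $e=0$, which is possible because $\|\boldsymbol w\|_1\le1$.

Now run $P$ periods. In period $m=0,\dots,P-1$, prescribe the gain $\eta=(T/P)\,c_j(mT/P)$ at the step that presents $\boldsymbol a_j$. As $P\to\infty$, the largest $|\eta|$ tends to zero and $\sum|\eta|$ stays bounded. Since $\log(1+\eta u)=\eta u+O(\eta^2)$, convergence of Riemann sums shows that the first $N$ weights approach the path $\boldsymbol x(t)$ uniformly. The other weights remain $O(\tau)$.

For large $P$ and small $\tau$, (16) gives $|\boldsymbol u^\top\boldsymbol w|\le3/4$ throughout, including at the step after the last period. The prescribed gains are produced by $d=\boldsymbol u^\top\boldsymbol w+(\eta/\mu)^{1/3}$, which then satisfies A.2). At the end, $w_0\ge T$.

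Finally, change the next input sample by $\pm1$, keeping it ternary, and set $d=0$. The output $y=\boldsymbol u^\top\boldsymbol w$ satisfies $|y|\ge T-1$. Since the weights are positive, some entry of $\boldsymbol u$ has the sign of $y$. The corresponding weight is multiplied by $1-\mu|y|^3$. With (15), this proves the next result.

**Theorem 2.** *Suppose that some odd prime $N\le M$ satisfies*

$$1+\mu^{-1/3}<\frac{2^{N/2}}{6N^{3/2}}.$$

*Then, from any $\boldsymbol w(0)>0$, some ternary delay-line input and some desired signal make a weight negative.*

## V. Linear Combiner Analysis

### A. Safe step-sizes

We first show that safe step-sizes exist without the shift structure. The argument proceeds by the dimension of the span of the inputs, as do the cycling theorems [8], [9]. Its Lyapunov function is an envelope of affine functions of $\log\boldsymbol w$. Envelopes of affine functions also serve as barriers for reaction networks in [14].

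Assume that $W\ge\|\boldsymbol w(0)\|_1$ and

$$W\ge W_{\rm LC}:=(10Q\kappa)^{2^M}.$$

Put $W_*=4W$, $c_0=0$, and $c_k=(5Q\kappa)^2W_*^{1-2^{1-k}}$ for $1\le k\le M$. Then $c_k\le W$, and $c_{k+1}=5Q\kappa\sqrt{c_kW_*}$ for $k\ge1$. With $\rho_k=\max\{1,\,3Q\sqrt{c_kW_*}\}$, it follows that

$$c_{k+1}>c_k+\kappa\rho_k,\qquad0\le k<M.\tag{17}$$

Define

$$V(\boldsymbol w)=\max_{\mathcal L,\boldsymbol r}\,\big\{c_{\dim\mathcal L}+h(\boldsymbol r,\boldsymbol w)\big\},$$

where $\mathcal L$ is a subspace spanned by admissible vectors and $\boldsymbol r\ge0$ is orthogonal to $\mathcal L$. By (6), the maximum is attained and is at most $\|\boldsymbol w\|_1+W$. The choice $(\{0\},\boldsymbol w)$ shows that it is at least $\|\boldsymbol w\|_1$.

Let $\|\boldsymbol w\|_1\le W_*$, let $(\mathcal L,\boldsymbol r)$ be a maximizer, and let $k=\dim\mathcal L$. We claim that every admissible $\boldsymbol u$ satisfies

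$$\boldsymbol u^\top\boldsymbol w\le1\quad\Longrightarrow\quad\boldsymbol u^\top\boldsymbol r\le0.\tag{18}$$

From $V(\boldsymbol w)\ge\|\boldsymbol w\|_1$ and (6), we have $\sum_i(\sqrt{r_i}-\sqrt{w_i})^2\le c_k$. The Cauchy–Schwarz inequality then gives $\|\boldsymbol w-\boldsymbol r\|_1\le3\sqrt{c_kW_*}$.

Suppose that (18) fails. Then $\boldsymbol u\notin\mathcal L$. Moreover, $|\boldsymbol a^\top\boldsymbol w|\le\rho_k$ holds for $\boldsymbol a=\boldsymbol u$ and for every admissible $\boldsymbol a\in\mathcal L$. By (10) and (17), the subspace $\mathcal L+\mathbb R\boldsymbol u$ achieves a value larger than $c_k+\|\boldsymbol w\|_1$. This contradicts maximality and proves (18).

We have $V(\boldsymbol w(0))\le2W$. Suppose that $\boldsymbol w(n)>0$ and $V(\boldsymbol w(n))\le2W$. Changing the signs of both $\boldsymbol u(n)$ and $d(n)$ leaves (4) unchanged, so we may assume $e(n)\ge0$. By (8), $\mu e^2(n)Q^2\|\boldsymbol w(n)\|_1\le1$, and hence

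$$\boldsymbol u^\top(n)\boldsymbol w(n+1)\le d(n)-e(n)+\mu e^3(n)Q^2\|\boldsymbol w(n)\|_1\le1.$$

Applying (18) at $\boldsymbol w(n+1)$, and then (7), gives $V(\boldsymbol w(n+1))\le V(\boldsymbol w(n))$. Induction yields the following result.

**Theorem 3.** *In a linear combiner, every step-size with*

$$54\,Q^4\mu\,\max\{\|\boldsymbol w(0)\|_1,\,W_{\rm LC}\}^3\le1$$

*is safe, and the weights remain bounded.*

### B. Unsafe step-sizes

We now show that the double exponential is necessary. The construction imitates a series-parallel charge pump [15], in which capacitors are charged separately and discharged in series. Each stage multiplies the voltage by a constant. By reusing capacitors, we obtain about $2^J$ stages from $O(J)$ taps.

Below, $J$ is a sufficiently large integer, and the constants in $O(\cdot)$ are absolute.

*1) Pairs and banks.* For a pair $X$ of taps with weights $w_+$ and $w_-$, define the *base*, *charge* and *voltage* by

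$$b=\sqrt{w_+w_-},\qquad q=\tfrac12\log(w_+/w_-),\qquad v=w_+-w_-=2b\sinh q.$$

Let $\boldsymbol a_X$ have entries $+1$ and $-1$ at these taps and zeros elsewhere. Consider a step with gain $0\le\eta\le1/2$ whose input equals $\pm\boldsymbol a_X$ on the pair. It changes $q$ by $\pm\operatorname{artanh}\eta$ and $\log b$ by $\frac12\log(1-\eta^2)$. Thus

$$\eta\le|\Delta q|\le2\eta,\qquad-\eta^2\le\Delta\log b\le0.\tag{19}$$

Set

$$G=2^{11},\qquad K=2^{18},\qquad N=4\cdot2^J,\qquad\theta=40\,G^{-N},\qquad\delta=J^{-3/2},$$

so that $K=128G$ and $16K=G^2$. A *bank* consists of $K$ pairs. Each pair has a nominal base $\beta$. We use the following disjoint groups of taps:

- a *private* bank with $\beta=4G^{-m}$ for each $m$ in $\mathcal P=\{k2^\ell:4\le k\le7,\ 0\le\ell<J\}\cup\{N\}$;
- a *shared* bank with $\beta=G^{-4H}$ for each $H\in\{1,2,4,\dots,2^{J-1}\}$;
- $J$ *spare* pairs with $\beta=G^{-4}$.

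This takes at most $14KJ$ taps. Any other taps receive zero input.

A weight vector is *ready* if every pair has $q=0$ and $0\le\log(b/\beta)\le2\delta$. Parts 2)–4) prove the following statement.

**Lemma.** *For any step-size $0<\nu\le J^{-2}$, finitely many steps with ternary inputs and $0\le d\le\theta$ take any ready vector to $\exp(\delta)$ times a ready vector.*

*2) The schedule.* A bank working at *rung* $m$ will have voltages of order $G^{-m}$. There are two operations.

A *run* at rung $j$ with *demand* $x$ charges one pair $Y$. For $j\le N$, it is fed by a bank not containing $Y$, and it uses

$$\boldsymbol u=\boldsymbol a_Y-\sum_{X\text{ in the bank}}\boldsymbol a_X,\qquad d=0.$$

For $j=N+1$, it uses $\boldsymbol u=\boldsymbol a_Y$ and $d=\theta$. In both cases, the step is repeated until the sum of the gains first reaches $x$.

A *reset* of a pair $X$ uses $\boldsymbol u=-\boldsymbol a_X$ with the largest $d\in[0,\theta]$ that leaves its voltage nonnegative. The step is repeated until the voltage is zero.

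A *service* of a bank at rung $m$ has *packet* $p=G^{-m}/\beta$ and three consecutive phases:

- *Fill:* each pair of the bank receives runs at rung $m+1$ of total demand $p$.
- *Draw:* the bank feeds runs at rung $m$ of total demand at most $p/8$.
- *Reset:* each pair of the bank is reset.

Operations on other banks may take place in between. Appendix B constructs a finite list of runs and resets, independent of the weights, with the following properties.

S.1) The private bank with $m=4$, called the *top bank*, undergoes one fill at rung 4. The operations involving any other bank form complete, nonoverlapping services at rungs in $[5,N]$, all with $p\le1/4$. The spare pairs are not used.

S.2) Every run at rung $j$ has demand at least $G^{-3j}$.

S.3) The runs at rung $j$ have total demand at most $G^{2j}$.

*3) Execution of the schedule.* Assume for the moment that every pair satisfies

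$$-\delta\le\log(b/\beta)\le3\delta.\tag{20}$$

Then $\beta/2\le b\le2\beta$, so $\beta q\le v\le5\beta q$ whenever $0\le q\le1$. We prove by induction on time that each step of a run at rung $j$ satisfies

$$20\,G^{1-j}\le e\le20K\,G^{-j}.\tag{21}$$

For large $J$, (21) implies $0<\eta\le\nu(20K)^3G^{-3j}\le G^{-3j}$. By S.2), a run of demand $x$ then ends with total gain in $[x,2x]$.

Suppose that (21) has held so far. By (19), a pair being filled has $0\le q\le4p\le1$, and it has $q\ge p$ once filled. During the draw it loses a charge of at most $4\cdot p/8=p/2$.

At the present step, the receiving pair therefore has voltage in $[0,20G^{1-j}]$. Each feeding pair has voltage in $[G^{-j}/2,\,20G^{-j}]$. For $j\le N$, the error is the sum of the $K$ feeding voltages minus the receiving voltage, and (21) follows from $K=128G$. For $j=N+1$, it follows from $\theta=40G^{1-j}$.

Resets are well defined and terminate. Indeed, $d=0$ lowers a positive voltage $v$ by $\nu v^3(w_++w_-)<v$. Hence each reset step either reaches zero or uses $d=\theta$ and has gain at least $\nu\theta^3$. At rung $m$, a reset step has $0\le e\le60G^{-m}$. The total gain of the resets at that rung is at most the charge delivered to it, which is at most $4G^{2m+2}$ by S.3).

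Thus the steps at rung $j$ have individual gains $O(\nu G^{-3j})$ and total gain $O(G^{2j})$. Consequently

$$\sum\eta^2=O\Big(\nu\sum_jG^{-3j}G^{2j}\Big)=O(J^{-2}).\tag{22}$$

The convergence of this series is where the third power of the error is used.

*4) Raising the bases.* Every pair of the top bank now has charge in $[1/4,1]$. Take each pair $X$ of the construction in turn, including the top and spare pairs. While $\log(b/\beta)<2\delta$ for this pair, apply $d=0$ and

$$\boldsymbol u=|\boldsymbol a_X|-\sum_{Y\text{ in the top bank},\ Y\ne X}\boldsymbol a_Y,$$

where $|\boldsymbol a_X|$ has ones at both taps of $X$. Such a step multiplies the base of $X$ by $1+\eta$ and preserves its charge.

As long as the top charges are at least $1/8$, the top voltages lie in $[G^{-4}/2,\,20G^{-4}]$. The two weights of $X$ sum to $2b\cosh q\le25G^{-4}$. Hence $G^{-4}\le e\le20KG^{-4}$, and the gain is positive and $O(J^{-2})$. In particular, it is at most $\delta$.

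The treatment of $X$ therefore ends with $2\delta\le\log(b/\beta)\le3\delta$. By (20), its total gain is at most $8\delta$. Over all pairs $X$, each top pair loses a charge of $O(J\delta)=O(J^{-1/2})$, so the top charges do stay above $1/8$. We finish by resetting the top bank.

These steps add $O(J^{-2})$ to (22). By (19), the total decrease of any $\log b$, over any initial segment of the whole procedure, is $O(J^{-2})\le\delta$. Bases increase only when they are raised. Hence (20) propagates from each step to the next, which justifies its use. At the end, all charges are zero and $\delta\le\log(b/\beta)\le3\delta$. This proves the lemma.

*5) Iteration.* Let $\mu_J=J^{-2}\theta^3$, and first take $\mu=\mu_J$. Steer both weights of every pair to $\beta$, which gives a ready vector.

Suppose that $\boldsymbol w$ is $S$ times a ready vector, with $1\le S\le1/\theta$. Then $\mu S^3\le J^{-2}$ and $S\theta\le1$. By (5), the lemma replaces $S$ with $S\exp(\delta)$ while respecting A.2). After finitely many repetitions, $S>1/\theta$.

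Now apply $d=0$ and the input that equals one on the $2J$ spare taps and zero elsewhere. Then $e\le-2JG^{-4}/\theta$, so

$$\mu e^3\le-8JG^{-12}<-1$$

for large $J$. The spare weights become negative.

If $\mu>\mu_J$, use (5) with $S=(\mu_J/\mu)^{1/3}<1$. This reduces the problem to the case just treated, with a smaller desired signal. Finally, take $J=\lfloor M/(14K)\rfloor$ and note that $\mu_J\le2^{-2^J}$. We obtain the following result.

**Theorem 4.** *There are absolute constants $c>0$ and $M_0$ with the following property. If $M\ge M_0$ and $\mu\ge2^{-2^{cM}}$, then, from any $\boldsymbol w(0)>0$, some sequence of ternary combiner inputs and some desired signal make a weight negative.*

## VI. Comparison Results

Fix $Q$ and let $\boldsymbol w(0)\in(0,1]^M$. Theorems 1 and 2 give (1), since the largest prime not exceeding $M$ is $(1-o(1))M$. Theorems 3 and 4 give (2).

The gap also appears with random signals. Consider model (3) with $\|\boldsymbol w^*\|_1\le1$ and independent noise uniform on $[-2,2]$. Let $M$ be large and $\mu=2^{-M^2}$.

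- If a delay line is fed with independent uniform ternary samples, Theorem 1 (with $B=3$) shows that the weights stay positive in every realization.
- If the input *vectors* are drawn independently with the same distribution, the independence assumption holds exactly, and a weight becomes negative with positive probability. Indeed, the sequence in Theorem 4 is finite, and the final weights depend continuously on the desired signal.

The theorems also quantify, in the worst case, the dependence on initialization observed in [1]. The choice $\boldsymbol u(0)=Q\boldsymbol 1$, $d(0)=0$ shows that a safe step-size must satisfy $\mu Q^4\|\boldsymbol w(0)\|_1^3<1$. Once $\|\boldsymbol w(0)\|_1$ exceeds $W_{\rm DL}$ or $W_{\rm LC}$, respectively, Theorems 1 and 3 are therefore sharp to within a factor of 54.

Finally, the double exponential is due to the multiplicative update. Consider the additive LMF update $\boldsymbol w(n+1)=\boldsymbol w(n)+\mu e^3(n)\boldsymbol u(n)$, optionally followed by setting negative weights to zero. Put $U=Q\sqrt M$ and $R^2=\|\boldsymbol w(0)\|^2+(3U)^{2M}$. Appendix C shows that, even in a combiner,

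$$\mu U^2(1+UR)^2\le1\quad\Longrightarrow\quad\sup_n\|\boldsymbol w(n)\|\le R.\tag{23}$$

A step-size of $2^{-O(M\log M)}$ thus keeps the projected LMF algorithm nonnegative and bounded in both structures.

## VII. Conclusion

For quantized inputs and bounded desired signals, a small enough step-size keeps the NNLMF weights positive forever. The required step-size is singly exponential in the filter length for a delay line, up to a logarithmic factor in the exponent. It is doubly exponential when the input vectors may occur in any order.

These are asymptotic worst-case statements. The constants in Theorem 4 are far from practical, and no useful estimate of the probability of failure is claimed. The logarithmic gap in (1) remains open. By Section IV-B, an upper bound $O(M)$ in (1) would imply that the sums of roots of unity in (15) are never smaller than $2^{-O(N)}$, a question of the kind raised in [16]. Whether Theorem 4 holds for binary inputs, or for the NNLMS algorithm, is also left open.

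## Appendix A: Detailed Derivation of (10)

This is an explicit case of Hoffman's error bound [17]. Let $\boldsymbol A$ have the given admissible vectors as rows. Choose $\boldsymbol s$ of minimal $\ell_1$-norm subject to $0\le\boldsymbol s\le\boldsymbol w$ and $\boldsymbol A\boldsymbol s=\boldsymbol A\boldsymbol w$. Consider the polyhedron

$$\{\boldsymbol t\ge0:\ \boldsymbol A\boldsymbol t=\boldsymbol A\boldsymbol w,\ \operatorname{supp}\boldsymbol t\subseteq\operatorname{supp}\boldsymbol s\}.$$

It is bounded, since subtracting a small multiple of a recession direction from $\boldsymbol s$ would contradict minimality. Hence $\|\boldsymbol s\|_1\le\|\boldsymbol t\|_1$ for some vertex $\boldsymbol t$.

The $m\le M$ nonzero entries of $\boldsymbol t$ solve a nonsingular $m\times m$ subsystem, whose determinant is an integer. By Cramer's rule and Hadamard's inequality, each entry is at most $m^{m/2}Q^{m-1}\rho$. Thus $\|\boldsymbol s\|_1\le\kappa\rho$.

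The vector $\boldsymbol r=\boldsymbol w-\boldsymbol s$ satisfies $\boldsymbol A\boldsymbol r=0$ and $0\le\boldsymbol r\le\boldsymbol w$. Therefore $h(\boldsymbol r,\boldsymbol w)\ge\|\boldsymbol r\|_1\ge\|\boldsymbol w\|_1-\kappa\rho$.

## Appendix B: Detailed Derivation of S.1)–S.3)

Let $4\le s<t\le N+1$. A *link* from $t$ to $s$ with demand $x$ is a list of resets and of runs at rungs $s+1,\dots,t$ such that:

- the runs at rung $s+1$ charge one given pair and have total demand $x$;
- the runs at rung $t$ are fed by one given bank, unless $t=N+1$;
- all other uses of banks form complete, nonoverlapping services with $p\le1/4$, of banks that we call *internal* and that are distinct from the two ends;
- S.2) holds, and the total demand at rung $j$ is at most $G^{2(j-s-1)}x$.

We say that the link has *threshold* $x_0$ if such a list is available for every $x\ge x_0$. A single run is a link from $s+1$ to $s$ with threshold $G^{-3(s+1)}$.

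*Joining two links.* Let $t>m>s$ and $H=m-s$. Take links from $t$ to $m$ and from $m$ to $s$. Take also a bank that is internal to neither and has packet $p\le1/4$ at rung $m$. Put

$$x_1=G^{2-2H}p/8.$$

Suppose that the first link has threshold at most $p$ and the second has threshold at most $x_1/2$. We construct a link from $t$ to $s$ with threshold $x_1$.

Split $x\ge x_1$ into $\lceil x/x_1\rceil\le2x/x_1$ equal parts, each in $[x_1/2,x_1]$. For each part, do the following:

1. Fill the bank, using $K$ copies of the first link with demand $p$.
2. Deliver the part through the second link.
3. Reset the bank.

Each draw has total demand at most $G^{2(H-1)}x_1=p/8$, so these three phases form a service. The two links are never active at the same time, so they may have internal banks in common. At rungs $j\le m$, the demand bounds add up over the parts. At rungs $j>m$, the total demand is at most

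$$\frac{2x}{x_1}\,K\,G^{2(j-m-1)}p=16K\,G^{2(j-s-2)}x=G^{2(j-s-1)}x,$$

as required.

*Links through shared banks.* Let $H\le2^{J-1}$ be a power of two, and let $4H\le s\le N-H$. We claim that there is a link from $s+H$ to $s$ with threshold $G^{H+1-s}$, whose internal banks are shared banks of index less than $H$.

For $H=1$, a single run suffices. To pass from $H$ to $2H$, let $s\ge8H$. Join two links of length $H$ at $m=s+H$, using the shared bank of index $H$. Here

$$p=G^{3H-s}\le1/4,\qquad x_1=G^{H+2-s}/8.$$

The first link has threshold $G^{1-s}\le p$, and the second has threshold $G^{H+1-s}\le x_1/2$. Since $x_1\le G^{2H+1-s}$, the claim follows.

*Links through private banks.* We claim that for every $s\in\mathcal P$ there is a link from $N+1$ to $s$ with threshold $1/4$. Its internal banks are shared banks and private banks of index greater than $s$.

For $s=N$, a single run suffices. Otherwise, let $m$ be the next larger element of $\mathcal P$, and assume the claim for $m$. Then $H=m-s$ is a power of two and $s\ge4H$. Join the link from $N+1$ to $m$ with the shared link from $m$ to $s$, using the private bank of index $m$. Here $p=1/4$ and $x_1=G^{2-2H}/32\le1/4$. Also,

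$$x_1/2\ge G^{1-3H}\ge G^{H+1-s}.$$

This proves the claim.

Finally, apply the link from $N+1$ to $4$, with demand $1/4$, to each pair of the top bank. Properties S.1) and S.2) hold by construction. The total demand at rung $j$ is at most $KG^{2(j-5)}/4\le G^{2j}$, which is S.3).

## Appendix C: Detailed Derivation of (23)

This is a quantitative form of the classical cycling argument [8], [11], included for comparison. For a subspace $\mathcal L$ spanned by admissible vectors, let $\Delta_{\mathcal L}$ be the covolume of $\mathcal L\cap\mathbb Z^M$, with $\Delta_{\{0\}}=1$. Since $1\le\Delta_{\mathcal L}\le U^{\dim\mathcal L}$, the number

$$\rho_{\mathcal L}=(3U)^{\dim\mathcal L}/\Delta_{\mathcal L}$$

lies in $[1,(3U)^M]$. If an admissible $\boldsymbol u$ has distance $\gamma\in(0,U]$ from $\mathcal L$, then $\Delta_{\mathcal L+\mathbb R\boldsymbol u}\le\gamma\Delta_{\mathcal L}$. Hence $\rho_{\mathcal L+\mathbb R\boldsymbol u}\ge3U\rho_{\mathcal L}/\gamma$.

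Let $F(\boldsymbol w)=\max_{\mathcal L}\{\|\boldsymbol r\|^2+\rho_{\mathcal L}^2\}$, where $\boldsymbol r$ is the projection of $\boldsymbol w$ onto $\mathcal L^\perp$. At a maximizer, $\|\boldsymbol w-\boldsymbol r\|\le\rho_{\mathcal L}$.

Suppose that $\boldsymbol u^\top\boldsymbol w\le1$ and $\boldsymbol u^\top\boldsymbol r>0$. Then $\boldsymbol u^\top\boldsymbol r\le2U\rho_{\mathcal L}$. Adding $\boldsymbol u$ to $\mathcal L$ lowers $\|\boldsymbol r\|^2$ by at most $4U^2\rho_{\mathcal L}^2/\gamma^2$ and raises $\rho_{\mathcal L}^2$ by at least $8U^2\rho_{\mathcal L}^2/\gamma^2$. This is impossible, so (18) holds here too.

By convexity, $F$ therefore does not increase under a move $\boldsymbol w'=\boldsymbol w+\eta\boldsymbol u$ with $\eta\ge0$ and $\boldsymbol u^\top\boldsymbol w'\le1$. Setting a negative weight to zero is such a move. So is an LMF step with $\mu e^2U^2\le1$, after a change of signs if necessary. Since $\|\boldsymbol w\|^2\le F(\boldsymbol w)$ and $F(\boldsymbol w(0))\le R^2$, induction gives (23).
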